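# The Threshold for the Existence of Central and Non-Central Multivariate Gamma Distributions

Claude

*Autonomous unpublished manuscript*

For every $\varepsilon>0$ and all sufficiently large $p$, the $p$-variate gamma distribution is shown to exist for every correlation matrix and every real degree of freedom $2\alpha\ge p^{1/2+\varepsilon}$. The best published bound is $[(p-1)/2]$, and the exponent $1/2$ cannot be lowered. With a non-centrality matrix of rank $r$, the condition $2\alpha\ge r+p^{1/2+\varepsilon}$ is sufficient for large $p$, whereas $2\alpha\ge\min(r,p-1)$ is necessary for existence with all such matrices and all correlation matrices. Positivity is first proved up to an exponentially small error. This error is then removed by mixtures of non-central gamma densities of low rank.

## 1. Introduction and Notation

We write $\langle A,B\rangle=\operatorname{tr}(AB^*)$, $|A|=\langle A,A\rangle^{1/2}$, and $\|A\|$ for the spectral norm. $A_V$ is the compression of $A$ to a subspace $V$, and $\wedge^\ell A$ is the matrix of its minors of order $\ell$. A "standard" matrix has independent $CN(0,1)$ entries. Lt, cf and pdf stand for Laplace transform, characteristic function and probability density. The letters $C,c$ denote positive absolute constants with changing values. In sections 2 to 5, $p$ is supposed to be large.

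Let $R$ be a non-singular $(p\times p)$-correlation matrix and $\Delta\ge0$ real. The $\Gamma_p(\alpha,R,\Delta)$-distribution of Royen [13] exists if

$$\det(I+RT)^{-\alpha}\operatorname{etr}\big(-T(I+RT)^{-1}\Delta\big),\qquad T=diag(t_1,\dots,t_p)\ge0,\tag{1.1}$$

is the Lt of a pdf. The central case $\Delta=0$ is due to Krishnamoorthy and Parthasarathy [8]. Integers $2\alpha\ge\operatorname{rank}(\Delta)$ are always admissible. Let $\nu(p,r)$ be the infimum of all $\nu$ such that the distribution exists for all $2\alpha\ge\nu$, all $R$ and all $\Delta$ of rank at most $r$.

For the whole Wishart matrix the existence problem is solved, and the threshold is $p-1$ ([6], [7], [9]). For its diagonal, [13] records $\nu(p,r)\le p-1$, and [14] gives $\nu(p,0)\le[(p-1)/2]$. It is asked in [14] whether values just below this last bound can be inadmissible. By [3] and [15], no bound independent of $p$ is possible. For general hyperbolic polynomials in $p$ variables, Wei [16] has obtained the sufficient condition $\alpha\ge4096p^2$.

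**Theorem 1.** For every $\varepsilon>0$ there is a $p_0$ with the following property. If $p\ge p_0$ and $2\alpha\ge\operatorname{rank}(\Delta)+p^{1/2+\varepsilon}$, then the $\Gamma_p(\alpha,R,\Delta)$-distribution exists for every $R$. For $\Delta=0$, $R$ may be any positive definite Hermitian matrix.

**Theorem 2.** (a) If $m(m+1)/2\le p$ and $2\alpha<m-1$ is not an integer, then the central distribution does not exist for some $R$.

(b) If $2\alpha<r\le p-1$, then the distribution does not exist for some $R$ and some $\Delta$ of rank $r$.

Hence, for $0\le r\le p-1$,

$$\max\big(r,\sqrt{2p}-3\big)\le\nu(p,r)\le r+p^{1/2+o(1)}.\tag{1.2}$$

In particular $\nu(p,0)=p^{1/2+o(1)}$, the question in [14] has a negative answer for large $p$, and $p-1$ is the exact threshold for unrestricted $\Delta$. The exact value of $\nu(p,0)$ remains open, and our $p_0$ is of no numerical use.

Theorem 2(a) is the argument of [3] and [15] with the variables counted. Its order $\sqrt p$ is that of the rank bound of Barvinok [1] and Pataki [12], which we use in this form: any $q$ real linear functions of a Hermitian matrix $S\ge0$ take the same values at some $S'\ge0$ of rank at most $\sqrt q$.

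Section 3 gives approximate positivity. It uses a phase-space measurement familiar from quantum estimation, Le Cam's testing argument, and a bound of the type found by Yang [17]. Section 4 deduces positivity at the mean for well-conditioned non-central densities. Section 5 reduces every point of a central density to this case. The mixtures there extend those of [13] and [14], and their adaptive use resembles stochastic localization [5]. Theorem 2 is proved in section 6.

## 2. Some Preliminaries and Gaussian Matrices

We set

$$P=p\log^2p,\qquad k=\lceil\sqrt p\log^3p\rceil,\qquad\rho=P/k,\qquad\ell=\lceil\sqrt p\log^5p\rceil .$$

Thus factors $p^{Cp}$ are negligible against $e^{cP}$. In sections 2 and 3, $L$ is a real linear space of Hermitian $(n\times n)$-matrices with $n\le p$ and $\dim L\le p$, and $\pi$ is the orthogonal projection onto $L$.

The function $D(A)=\log\det(I+AA^*)$ satisfies $D(A+B)\le2D(A)+2D(B)$, and $D(sA)\le s^2D(A)$ for $s\ge1$. With $R_1=(I+A_0A_0^*)^{-1/2}$ and $R_2=(I+A_0^*A_0)^{-1/2}$ we have

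$$D(R_1AR_2)\le\frac1{2\pi}\int_0^{2\pi}D(A_0+e^{i\theta}A)\,d\theta-D(A_0)\le D(A).\tag{2.1}$$

The right inequality follows from the concavity of $\log\det$. For the left one, use the identity

$$R_1(I,A_0+zA)\begin{pmatrix}R_1&-A_0R_2\\A_0^*R_1&R_2\end{pmatrix}=(I+zR_1AA_0^*R_1,\ zR_1AR_2),$$

in which the block matrix is unitary. For $|z|=1$ the last factor $z$ can be omitted without changing the Gram determinant. The logarithm of the resulting Gram determinant is subharmonic in $z$, which gives (2.1).

If $A_0$ is square and $V$ is orthogonal to its left and right singular vectors with singular values $>1$, then the singular values of $A_V$ are at most twice those of $R_1AR_2$.

**Lemma 1.** Let $Z$ be a standard $(n\times m)$-matrix, $k\le m\le p^{2/3}$, and $N=Z/\sqrt m$. With probability at least $1-e^{-cP}$ the following holds.

(a) There is a subspace $V$ of codimension at most $C\rho$ such that, for all $H\in L$,
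$$|H_V|\le4|HN|,\qquad D(H_V)\le40\,(D(HN)+1)\ \text{ if }|H|\le p,\ D(HN)\le\rho .$$

(b) There are matrices $0<R_1,R_2\le I$ with $\det R_1\det R_2\ge e^{-4\rho}$ and $D(R_1HNR_2)\le4D(H)+|H|^2/p^2$ for all $H\in L$.

**Proof.** We may assume $|Z|\le p$. For $H\in L+iL$ put $T=H^*H(I+H^*H)^{-1}$. We first show that with the stated probability

$$\operatorname{tr}T\le2|HN|^2+3\rho\quad\text{for all }H,\tag{2.2}$$

$$\min(D(H),cm)\le4D(HN)+5\rho,\qquad D(HN)\le2D(H)+2\rho\quad\text{for }|H|\le p^2.\tag{2.3}$$

For a fixed $H$ we have

$$\mathbb Ee^{-m\operatorname{tr}N^*TN}\le e^{-m\operatorname{tr}T/2},\qquad\mathbb Ee^{-mD(HN)}\le e^{-mD(H)/4}+e^{-cm^2},\qquad\mathbb Ee^{mD(HN)}\le e^{2mD(H)}.$$

The first expectation is $\det(I+T)^{-m}$. The second is $\mathbb E\prod_j\det(I+\lambda_jH^*H)^{-1}$, where the $\lambda_j$ are the eigenvalues of $GG^*/m$ for a standard $(m\times m)$-matrix $G$. This product is at most $e^{-\Theta^2D(H)}$ with $\Theta^2=\sum\min(\lambda_j,1)$. The function $\Theta(G)$ is $m^{-1/2}$-Lipschitz and $\mathbb E\Theta^2\ge\mathbb E\sum(\lambda_j-\lambda_j^2/4)=m/2$, so Gaussian concentration applies. The third bound follows from Hadamard's inequality and $\mathbb E(1+b\xi/m)^m\le(1+2b)^m$ for a gamma variable $\xi$ of shape $m$.

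Markov's inequality and $p^{-2}$-nets of size $p^{Cp}$ now give (2.2) and (2.3). Only the net for the matrices $T$ needs a comment. Suppose that $J$ of them have mutual spectral distances $\ge p^{-2}$. The inner products of the normalized Plücker vectors of the graphs of the corresponding $H$ have modulus at most $(1-p^{-4})^{1/2}$. Their tensor powers of order $q=\lceil2p^4\log J\rceil$ are therefore linearly independent. Up to scalars, these are values of a polynomial map of degree $\le pq$ in at most $p$ variables. Hence $J\le(pq+1)^p$, and so $J\le p^{Cp}$.

All the following maxima are taken in $L+iL$. Let $H_0$ maximize $D(H)-4|HN|^2-\eta|H|^2$, $\eta>0$. The radial derivative gives $\operatorname{tr}T_0\ge4|H_0N|^2$, so $\operatorname{tr}T_0\le6\rho$ by (2.2). By (2.1), applied to small multiples of $H$, we get $|H_V|^2\le16|HN|^2+4\eta|H|^2$ on a subspace of codimension $\le24\rho$. Let $\eta\to0$ along convergent subspaces.

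Next put $\mathcal N(H)=D(HN)+|H|^2/p^2$ and maximize $D-10\mathcal N$ on $\{\mathcal N\le8\rho\}$. By (2.3), $\mathcal N(H_0)\le\rho$ and $D(H_0)\le9\rho$. If $\mathcal N(H)\le2\rho$, then all $H_0+e^{i\theta}H$ lie in this set, and (2.1) gives $D(R_1HR_2)\le10\mathcal N(H)$. The intersection of the two subspaces proves (a).

For (b) maximize $D(HN)-4D(H)-|H|^2/p^2$. Then $|H_0|\le p^2$, and (2.3) gives $D(H_0N)\le4\rho$. Apply (2.1) with $A_0=H_0N$ and with $A_0=H_0$. □

Let $\psi(Y)=\operatorname{tr}Y-\log\det(I+Y)$.

**Lemma 2.** There is an absolute constant $b$ with the following property. Let $Z$ be a standard $(n\times3m)$-matrix with $k\le m\le p^{2/3}$, let $G$ consist of $j\le\sqrt p$ of its columns, and let $\Pi$ be an orthogonal projection of real rank $\le p$ on $\mathbb C^{n\times j}$. Suppose that $y\in L$ satisfies

$$\langle Y,y\rangle\ge-3\psi(Y)-Ap\log p\quad\text{on }\mathcal D=\{Y\in L:Y\ge-I/2,\ |Y|\le p^b\}.\tag{2.4}$$

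Then the law of $(\pi(ZZ^*-3mI),\Pi G)$ is at least $p^{-Cp}$ times Lebesgue measure on the ball of radius $p^{-b}$ around $(y,0)$. Here $C$ may depend on $A$.

**Proof.** Put $y'=y/3+(m-1)\pi I$. Since $\operatorname{tr}Y\le2\psi(Y)+2p$, we have $m\log\det(I+Y)\le\langle Y,y'\rangle+Cp\log p$ on $\mathcal D$. The support function of $\mathcal D$ is

$$\phi(e)=\inf_{S\ge0}\big(\tfrac12\operatorname{tr}S+p^b|e+\pi S|\big).$$

For a standard $(n\times m)$-matrix $X$, let $Y$ maximize $-\operatorname{tr}X^*(I+Y)^{-1}X-\langle Y,y'\rangle$ on $\mathcal D$. With $X'=(I+Y)^{-1}X$ and $e=\pi(X'X'^*)-y'$ we have $\langle Y,e\rangle=\phi(e)$. If $|X|\le p$, then $Y$ can be rounded to a net of size $p^{Cp}$ while retaining $\langle Y,e\rangle\ge\phi(e)-1$. For a fixed $Y$, the density of $X'$ relative to the standard one is at most $p^{Cp}e^{-2\langle Y,e\rangle}$. Hence $\mathbb Ee^{-2\phi(\pi(XX^*)-y')}\ge p^{-Cp}$.

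By the pigeonhole principle there are a fixed $S\ge0$ with $\operatorname{tr}S\le Cp\log p$ and an event $\mathcal E$ of probability $\ge p^{-Cp}$ on which $|X|\le p$ and $|\pi(XX^*+S)-y'|\le p^{2-b}$.

Take $X_0\in\mathcal E$ satisfying lemma 1(a). Let the $d\le\sqrt p$ columns of $U$ be an orthonormal basis of $V^\perp$. The rank bound provides an $(n\times m)$-matrix $W=(U,W',0)$, with the last $j$ columns zero, such that $2\pi(WW^*)=3\pi(S+I)$ and $|W|^2\le Cp\log p$. With probability $\ge p^{-Cp}$, two further standard matrices $X_1,X_2$ belong to $\mathcal E$ and agree within $p^{-b}$ in the following $O(p)$ linear statistics:

- $\pi(XW^*+WX^*)$ and $\Re\langle X,W\rangle$;
- the first $d$ columns of $U^*X$;
- the $\Pi$-image of the last $j$ columns of $X$.

The matrices $Z=(X_0,W+X_1,W-X_2)$ then form a set $\mathcal G$ of Gaussian measure $\ge p^{-Cp}$. By unitary invariance we may take for $G$ the normalized sum of the last $j$ columns of the second and third blocks. On $\mathcal G$ our statistic is then within $Cp^{2-b}$ of $(y,0)$.

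The sum $F$ of the first $d$ columns of these two blocks satisfies $\|U^*F-2I\|\le1$. Therefore $|Y|\le p^C(|Y_V|+|YF|)\le p^C|YZ|$ for $Y\in L$, and the columns entering $G$ are not needed in this estimate. So the derivative of the statistic has a right inverse of norm $\le p^C$, with $C$ independent of $b$ and $A$.

Select the real coordinates of a largest Jacobian minor. One selection serves a fraction $p^{-Cp}$ of $\mathcal G$. Fix the other coordinates, and apply the inverse function theorem at a point of this part of $\mathcal G$ with nearly maximal conditional Gaussian density. If $b$ is large, the conditional density of the statistic on the whole ball is at least $p^{-Cp}$ times the conditional probability of this part. Integration gives the assertion. □

## 3. Positivity up to an Exponentially Small Error

Let $\chi(Y)=\det(I-iY)^{-1}$ and $\chi_V(Y)=\chi(Y_V)$. A finite complex measure $\mu$ on $L$ is called a "test measure" if $\int e^{i\langle Y,x\rangle}\mu(dY)\ge0$ for all $x$.

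**Theorem 3.** If $\alpha\ge4\ell$, then for every test measure

$$\Re\int\chi^\alpha\,d\mu\ge-e^{-cP}\int(1+|Y|)\,d|\mu| .$$

For bounded continuous $F$ let $\delta(F)=\sup(-\Re\int F\,d\mu)$, taken over test measures of total variation at most 1. This functional is sublinear and bounded by $\sup|F|$. It vanishes on positive definite functions and does not increase if $F$ is multiplied by a cf.

If $V'\subset V$ has codimension $d<\alpha$, then

$$\chi_V^\alpha=\chi_{V'}^{\alpha-d}\times\text{a cf}.\tag{3.1}$$

For $d=1$ the Schur complement shows that this cf is $\mathbb Ee^{iz^*Yz}$ with $z=(\sqrt\xi,z')$, where $\xi$ is gamma of shape $\alpha$ and $z'$ is standard.

For $g\in L^2(L)$ and a continuous kernel $\mathcal K$ set

$$[g;\mathcal K](Y)=\int g(H+Y)\overline{g(H)}\,\mathcal K(H+Y,H)\,dH,\qquad[g]=[g;1].$$

If $\mathcal K$ is positive semi-definite, written $\mathcal K\succeq0$, then this function is positive definite. For the proof of theorem 3 we use four lemmas.

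**Lemma 3.** Let $\alpha\ge3\ell$, $m=2\ell$, $c_\ell=4(4e)^\ell/\ell!$, and let $Z$ be a standard $(n\times m)$-matrix. There is a continuous kernel $\Phi\succeq0$, with $\Phi(Y,Y)\le2$ for $D(Y)\le\ell/30$, such that

$$\chi^\alpha(Y-Y')\succeq\Phi(Y,Y')\,\mathbb E\Big[e^{i\langle Y-Y',ZZ^*\rangle}\big(1-c_\ell\langle\wedge^\ell(YZ),\wedge^\ell(Y'Z)\rangle\big)\Big].$$

**Proof.** Put $\beta=\alpha-m$, $W=Y(I-iY)^{-1}$ and $X=W'^*W$. Then

$$\chi^\beta(Y-Y')=\chi^\beta(Y)\overline{\chi^\beta(Y')}\det(I-X)^{-\beta},\qquad\det(I-X)^{-\beta}=\sum_\lambda c_\lambda(\beta)s_\lambda(X).$$

Here $c_\lambda(\beta)$ is the product of $(\beta+\text{content})/(\text{hook length})$ over the cells of the partition $\lambda$, see [10]. Each Schur function $s_\lambda(X)$ is a kernel $\succeq0$.

Let $\Phi_0=\sum|c_\lambda(\beta)|s_\lambda$, and let $\Phi_1$ be its part with more than $\beta$ rows. Then $\det(I-X)^{-\beta}\succeq\Phi_0-2\Phi_1$. Split $G=\det(I-X)^{-m}$ into $G_0+G_1$, where $G_1$ is the part with at least $\ell$ rows. With the elementary symmetric function $e_\ell$ we claim

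$$\Phi_1\preceq e^\ell e_\ell\,\Phi_0,\qquad e_\ell\,G_0\preceq4^\ell G_1,\qquad G_1\preceq\tbinom m\ell G\,e_\ell\big(X(I-X)^{-1}\big).\tag{3.2}$$

For the Vandermonde determinant $\mathcal V$ in $r$ variables, antisymmetry and degree give $\sum_{\#J=\ell}\mathcal V(l-1_J)=\binom r\ell\mathcal V(l)$. Let $\lambda$ have $r>\beta$ rows, and put $l_i=\lambda_i+r-i$. Removing one cell from each row in $J$ multiplies a non-zero $|c_\lambda(\beta)|$ by

$$\frac{\mathcal V(l-1_J)}{\mathcal V(l)}\prod_{i\in J}\frac{l_i}{|l_i-r+\beta|}.$$

The last product is at least $\ell!/r^\ell$, since the $l_i$ are distinct positive integers. Pieri's rule and $\binom r\ell\ell!/r^\ell\ge e^{-\ell}$ give the first claim. The second follows in the same way from Weyl's dimension formula with $r=m$.

By Cauchy's identity and the binomial formula ([11], theorem 5.1), the right side of the third claim is

$$\sum_\lambda c_\lambda(m)s_\lambda\,\frac1{\ell!}\sum_{i_1<\dots<i_\ell}\prod_{a=1}^\ell(\lambda_{i_a}+\ell-a).$$

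The inner sum is non-negative, and it is at least $\ell!$ if $\lambda_\ell\ge1$. This proves (3.2).

Now $\Phi_1G\preceq2(4e)^\ell\Phi_0G_1$. Furthermore, $\mathbb E\wedge^\ell(ZZ^*)=\ell!\binom m\ell\wedge^\ell\Sigma$ for columns with covariance $\Sigma$. By analytic continuation,

$$\mathbb E\big[e^{i\langle Y-Y',ZZ^*\rangle}\langle\wedge^\ell(YZ),\wedge^\ell(Y'Z)\rangle\big]=\ell!\tbinom m\ell\chi^m(Y-Y')\,e_\ell\big(X(I-X)^{-1}\big).$$

The asserted inequality follows with $\Phi=\chi^\beta(Y)\overline{\chi^\beta(Y')}\Phi_0$. For $Y=Y'$ we have $1\ge\Phi\cdot(1-2e^\ell e_\ell(X))$ and $e_\ell(X)\le D(Y)^\ell/\ell!$, which gives the bound for $\Phi$. □

**Lemma 4.** Let $\Omega\subset L$ be a symmetric convex body, and let $f_1,f_2$ be pdfs whose cfs vanish outside $\Omega$. There is a positive function $w\ge f_1*f_2$ with $\int(w-f_1*f_2)\le e^{-P}$ and $\nabla\log w\in(C\log p)\,\Omega$.

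**Proof.** In this proof $\|v\|=\max_{Y\in\Omega}\langle Y,v\rangle$. A non-negative integrable entire function $F$ of exponential type $\tau$ is the squared modulus of one of type $\tau/2$ (Fejér–Riesz theorem, [2]). Plancherel's theorem then gives $\int|F(t+is)|\,dt\le\cosh(\tau s)\int F$.

Fix $x$ and $v$ with $\|v\|=1$. Put $F(y)=f_1(y)f_2(x-y)$ and $h=\int F=f_1*f_2(x)>0$. A superscript $(r)$ denotes the mean modulus on the circle $y+re^{i\theta}v$. Let $N_y(r)=\sum\log^+(r/|z_j|)$, summed over the zeros of $f_1(y+zv)$. These are also zeros of $F$, so $N_y(r)\le\log(F^{(r)}/F)(y)$. Jensen's inequality gives

$$\int F(y)N_y(r)\,dy\le h\log\cosh2r\le2h\min(r,r^2).$$

The differentiated Poisson–Jensen formula on $|z|\le P$ yields

$$\frac{|\partial_vf_1|}{f_1}(y)\le2\int_0^PN_y(r)\frac{dr}{r^2}+\frac2PN_y(P)+\frac4P\log\Big(1+\frac{f_1^{(P)}}{f_1}(y)\Big).$$

Integration against $F$ gives $|\partial_vh|\le Ch\log P+e^{-4P}f_1^{(P)}*f_2(x)$. By the sub-mean value property, $f_1^{(P)}$ is bounded by

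$$\tilde f(y)=4^p\int_{\|\eta\|\le P+1}\int|f_1(\xi+i\eta)|\,e^{P+1-\|y-\xi\|}\,d\xi\,d\eta,$$

where $d\xi$ and $d\eta$ give volume 1 to the unit ball. We have $|\partial_v\tilde f|\le\tilde f$ and $\int\tilde f\le e^{3P}$. Take $w=f_1*f_2+e^{-4P}\tilde f*f_2$. □

Let $O(A)=\int_1^\infty D(A/s)\,ds$. It equals $\sum\varphi(\sigma_j)$, where the $\sigma_j$ are the singular values and $\varphi'=2\arctan$. Thus $O$ is convex and comparable to $\sum\min(\sigma_j,\sigma_j^2)$.

**Lemma 5.** Let $w,\Omega$ be as in lemma 4, and let $A(Y)$ be a real-linear matrix function with $O(A(Y))\le C\rho\log p$ on $\Omega$. With $\eta=C(\log p)^{-1/2}$ there is a continuous function $u$ such that

$$|u(Y)-\wedge^\ell A(Y)|\le\eta^\ell e^{-P}\ \text{ on }\Omega,\qquad\hat w(Y-Y')\big(\eta^{2\ell}-\langle u(Y),u(Y')\rangle\big)\succeq0 .$$

**Proof.** On $\bigoplus_{j\le\ell}\wedge^j\otimes\wedge^j$ let $\mathcal T(A)$ be exterior multiplication by the two-tensor $A$. Then $\mathcal T(A)^\ell1=\ell!\wedge^\ell A$. In singular bases $\mathcal T=\sum\sigma_ib_i^*$, with $\|b_i\|\le1$ and $\sum b_i^*b_i\le\ell$. So $\|\mathcal T(A)\|\le\min(\sum\sigma_i,\sqrt\ell\,|A|)$.

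Splitting the singular values at 1, we see that $\mathbb T(Y)=\mathcal T(A(Y))+\mathcal T(A(Y))^*$ has norm at most $a=C(\ell\rho\log^3p)^{1/2}$ on $(C\log p)\Omega$.

Fix finitely many $Y_j$ and consider the vector functions $\sum u_je^{i\langle Y_j,x\rangle}$ in $L^2(w)$. By partial integration, the numerical range of $\mathbb T(-i\nabla)$ on this space lies in the strip $|\Im z|\le a$. The function

$$F(z)=2a\sum_{0\le j\le P}\frac{\tanh^{2j+1}(z/2a)}{2j+1}$$

is bounded by $Ca\log p$ in this strip. On $[-a,a]$ it satisfies $|F|\le a$ and $|F(z)-z|\le Ca4^{-P}$. By Crouzeix's theorem [4], a holomorphic function of a matrix has norm at most 12 times its supremum on the numerical range. So $F(\mathbb T(-i\nabla))$ has norm at most $Ca\log p$. Let $\ell!\,u(Y)$ be the top component of $F(\mathbb T(Y))^\ell1$. □

Define $\Omega(V)=\{Y\in L:|Y|\le2e^P,\ O(Y_V)\le C\rho\log p\}$ with a sufficiently large $C$.

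**Lemma 6.** Let $|F|\le1$ and $\alpha>Ck\log p$, and let $g$ be a unit vector carried by $\{|Y|\le e^P\}$. Then

$$\delta(F[g]\chi_V^\alpha)\le\sup\delta(F[g']\chi_{V'}^{\alpha'})+e^{-cP}.$$

The supremum is over $V'\subset V$, $\alpha'\ge\alpha-Ck\log p$, and unit vectors $g'$ carried by a set $S\ni0$ with $S-S\subset\Omega(V')$.

**Proof.** Translations of $g$ do not change $[g]$. We say that $S$ has "width $(s,r)$" if $D(Y_V/s)\le r$ on $S-S$. This property persists when $S$ or $V$ is diminished. Let $g$ be carried by such a set with $0\in S$ and $s,r\ge1$. We describe one round, omitting the index $V$.

Write a standard matrix with $k$ columns as $X=\sqrt{1-\eta}\,Z+\sqrt\eta\,G$, where $\eta=1/(2s)$. Let $a_Y(Z,\Xi)$ be the unitary Fourier transform, with respect to $G$, of $e^{i\langle Y,XX^*\rangle}$ times the square root of the standard density of $G$. Then

$$\chi^k(Y-Y')=\mathbb E\int a_Y\overline{a_{Y'}}\,d\Xi,\qquad[g]\chi^k=\mathbb E\int[g\,a_\bullet]\,d\Xi .$$

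After scaling $\Xi$, the function $q_Y=|a_Y|^2$ is the complex normal pdf with mean $\kappa YZ$ and column covariance $I+Y^2/s^2$, where $\kappa^2=2(1-\eta)/s$.

Let $\hat Y$ maximize the likelihood over a $p^{-3}$-net in the compression of $S$. In all our rounds this net has at most $(sp^C)^p$ points. Under $q_Y$ we have $q_{\hat Y}\ge q_Y/e$, unless $Z$ or the standardized residual has norm greater than $p$. Put $A=(Y-Y')ZZ^*(Y-Y')$ and $U=I+(Y^2+Y'^2)/s^2$. The formula for the affinity of normal laws gives

$$\int\sqrt{q_Yq_{Y'}}\le\exp\big(-\operatorname{tr}(AU^{-1})/4s\big).$$

Set $t=4s(P+p\log s)/r$. A union bound shows that, except with probability $e^{-cP}$, the choice $Y'=\hat Y$ satisfies

$$D\big((Y-\hat Y)Z/\sqrt t\big)\le\log\det U+\operatorname{tr}(AU^{-1})/t\le3r .$$

Restrict $g\,a_\bullet$ to the set $S'$ of all $Y\in S$ with $D((Y-\hat Y)Z/\sqrt t)\le3r$, and omit the $Z$ which violate lemma 1. By the Cauchy–Schwarz inequality this changes $[g]\chi^k$ uniformly by at most $e^{-cP}$. On $S'-S'$ we have $D(YZ/\sqrt t)\le12r$. Pass by (3.1) to the subspace of lemma 1(a). The round has lowered $\alpha$ by at most $2k$.

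For $r=1$, the first inequality of lemma 1(a) gives the new width $(C\sqrt{t/k},1)$. After $O(\log p)$ rounds we have width $(B\rho,1)$ with a large absolute constant $B$.

From then on, the second inequality turns $(s,r)$ into $(3\sqrt{s\rho/r},520r)$ as long as $12r\le\rho$. Hence we obtain all the widths $(B\rho/520^j,520^j)$, until the first entry is at most $12B$. Integration over $s$ gives $O(Y_V)\le C\rho\log p$ on $S-S$. □

**Proof of Theorem 3.** Let $g_0$ be the normalized indicator of $\{|Y|\le e^P\}$. Since $|1-[g_0](Y)|\le pe^{-P}|Y|$, it suffices to show that $\delta([g_0]^3\chi^\alpha)\le e^{-cP}$.

Apply lemma 6 three times, and replace two of the resulting factors $[g']$ by $\hat w$ from lemma 4. It remains to bound $\delta([g]\hat w\chi_V^{\alpha'})$, where $\alpha'\ge3\ell$ and $g$ is carried by $\Omega(V)$. By lemma 3 on $V$, this is at most $\mathbb E\,\delta([g;\mathcal K_Z])$ with

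$$\mathcal K_Z=\Phi\,e^{i\langle Y-Y',ZZ^*\rangle}\,\hat w(Y-Y')\big(1-c_\ell\langle\wedge^\ell(Y_VZ),\wedge^\ell(Y'_VZ)\rangle\big).$$

On $\Omega(V)^2$ we have $|\Phi|\le2$. The $Z$ which violate lemma 1 contribute at most $p^{C\ell}e^{-cP}$.

For the other $Z$ apply lemma 5 to $A(Y)=R_1Y_VNR_2$ from lemma 1(b). The matrix $\sqrt{c_\ell}\wedge^\ell(Y_VZ)$ is the image of $\wedge^\ell A(Y)$ under a linear map of norm at most $\sqrt{c_\ell}\,m^{\ell/2}e^{4\rho}\le C^\ell\le\eta^{-\ell}$. Thus $\mathcal K_Z$ is within $Ce^{-P}$ of a kernel $\succeq0$ on $\Omega(V)^2$. □

## 4. Non-Central Densities at Their Mean

From now on $L$ is the space of real diagonal $(p\times p)$-matrices, and

$$0<\varepsilon\le\tfrac1{20},\qquad K=p^{1/2+2\varepsilon},\qquad100K\le\alpha\le100K+1 .$$

A change of basis, applied also to $L$, can make any chosen positive definite matrix equal to $I$.

A "state" $\omega=(\Sigma,M,\gamma,x)$ consists of a Hermitian $\Sigma>0$, a matrix $M=(m_1,\dots,m_j)$ with $j\le\sqrt p$, a quadratic form $\gamma\ge0$ on $L$ and a linear form $x$ on $L$. A "shift" is a tuple $B=(B_0,\dots,B_j)$ of matrices with $0\le B_a\le B_0$. With $z_a\sim CN(m_a,\Sigma)$ define

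$$\hat\omega(T;B)=e^{\gamma(T)+x(T)}\det(I+\Sigma(T+B_0))^{j-\alpha}\prod_{a=1}^j\mathbb Ee^{-z_a^*(T+B_a)z_a},$$

$$f(\omega;B)=(2\pi)^{-p}\int_L\hat\omega(iY;B)\,dY,\qquad N(\omega)=\sup_B|f(\omega;B)| .$$

The argument $B=0$ is omitted. Thus $f(\omega)$ is the value at $x$ of a possibly signed non-central gamma density, convolved with a normal law. The shifts serve only to estimate certain corrections in section 5.

We also need the quadratic form

$$Q_{\Sigma,M}(Y)=\operatorname{tr}\big(Y\Sigma Y(\Sigma+MM^*)\big)+\gamma(Y),\qquad v(\Sigma,M)=\tfrac12\log\det Q_{\Sigma,M},$$

abbreviated to $Q$ and $v$. With $y(T)=x(T)-\langle T,\alpha\Sigma+MM^*\rangle$ we have

$$Q(T)/4\le\log\hat\omega(T)-y(T)\le2\alpha Q(T)\quad\text{if }Q(T)\le1/4 .\tag{4.1}$$

The state is called "centred" if $y=0$.

If $\gamma>0$, then $\hat\omega$ has a minimum $e^{-J}$ at a real point $T_0$. We have $\hat\omega(T_0+T;B)=e^{-J}\hat{\tilde\omega}(T;B)$ for a centred state with $\tilde\Sigma=(\Sigma^{-1}+T_0)^{-1}$, $\tilde M=\tilde\Sigma\Sigma^{-1}M$ and the same $\gamma$. Hence $f(\omega;B)=e^{-J}f(\tilde\omega;B)$. If $s_i$ are the eigenvalues of $\tilde\Sigma\Sigma^{-1}$, then

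$$J=\alpha\sum(s_i-1-\log s_i)+|\Sigma^{-1/2}(\tilde M-M)|^2+\gamma(T_0).\tag{4.2}$$

**Definition.** A state has "loss at most $\Lambda$" if, for all $0<\Sigma'\le\Sigma$ and all $M'$ with $j$ columns,

$$v(\Sigma',M')\ge v-\Lambda-2K\log\det(\Sigma\Sigma'^{-1})-p\log\big(1+|\Sigma^{-1/2}(M'-M)|\big).$$

**Lemma 7.** Let $\Sigma=I$, and let the loss be at most $\Lambda$. Put $\Sigma_Y=(I+B_0+Y^2)^{-1}$, $w_a=(I+B_a+iY)^{-1}m_a$ and $\zeta^2=\gamma(Y)+\sum(|w_a-m_a|^2+w_a^*B_aw_a)$. Then, for $s\ge1$,

$$\int(\det\Sigma_Y)^{2K}e^{-\zeta/s}\,dY\le(ps)^{Cp}e^{\Lambda-v},\tag{4.3}$$

$$\int(1+Q(Y))\,|\hat\omega(iY;B)|\,dY\le p^{Cp}e^{\Lambda-v}.\tag{4.4}$$

The second bound also holds with any number $\ge10K$ in place of $\alpha$.

**Proof.** Consider the rational map

$$\Psi(Y)=\big((I+iY)^{-1},\ \gamma^{1/2}Y,\ (w_a-m_a,\,B_a^{1/2}w_a)_{a\le j}\big).$$

The Hermitian part of $(I+B_a+iY)^{-1}$ is at least $\Sigma_Y$. Therefore $|d\Psi|^2\ge Q_{\Sigma_Y,(w_a)}$, and the Jacobian is at least $e^{v-\Lambda}(\det\Sigma_Y)^{2K}(1+\zeta)^{-p}$.

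The Jacobian is bounded by the sum of the moduli of its $p^{Cp}$ minors. By Bézout's theorem, every projection of $\Psi$ to $p$ coordinates has at most $p^{Cp}$ regular preimages of a point. So the integral of the Jacobian over $\{\zeta\le t\}$ is at most $p^{Cp}(p+t)^p$. This gives (4.3).

For (4.4) use $|\hat\omega|\le|\det(I+B_0+iY)|^{j-\alpha}e^{-\zeta^2}$ together with

$$|\det(I+B_0+iY)|^2\ge\det\Sigma_Y^{-1},\qquad1+Q(Y)\le C(1+\zeta^2)\det\Sigma_Y^{-1}.$$

The first of these follows from $|\det(I+B_0(I+iY)^{-1})|\ge\det(I+B_0(I+Y^2)^{-1})$. The second follows from $iYw_a=m_a-w_a-B_aw_a$. □

**Lemma 8.** Let $A$ be fixed. For large $p$, a centred state with loss at most $Ap\log p$ satisfies $f(\omega)\ge p^{-Cp}e^{-v}$, where $C$ is independent of $A$.

**Proof.** Let $\Sigma=I$, and use the Euclidean volume on $L$. Write $\alpha=3m+\alpha'$ with $m=[\alpha/6]$, and put $\chi_0(Y)=\chi(Y)e^{-i\operatorname{tr}Y}$. With $3m$ in place of $\alpha$, the state describes a true distribution. Let $h(y)$ be its pdf at its mean minus $y$. Then $f(\omega)=\int\chi_0^{\alpha'}d\mu_h$, where $\mu_h$ denotes the measure with Fourier transform $h$.

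Choose $0\le\beta<3$ with $\alpha'+\beta\in3\mathbb N$. Let $\phi$ be the convolution of $\exp(-p^{2b}|y|^2)$ with the reflected inverse Fourier transform of $\chi_0^\beta$. Lemma 2 with $y=0$ gives

$$\int\chi_0^{\alpha'}d\mu_\phi=\mathbb E\exp\big(-p^{2b}|\pi(ZZ^*-(\alpha'+\beta)I)|^2\big)\ge2\eta,\qquad\eta=p^{-Cp},$$

where $Z$ has $\alpha'+\beta$ columns. A shift of the contour gives $|\phi(y)|\le\exp(-\langle Y,y\rangle+3\psi(Y)+1)$ for $Y\in\mathcal D$. So $\phi(y)\ge\eta$ implies (2.4) for $-y$.

Let $\Pi$ be the projection onto $\{YM:Y\in L\}$. Up to a translation, the true distribution above is a linear image of the statistic of lemma 2 and an independent standard normal vector. The Gram form of this linear map is at most $4Q$. Hence $h(y)\ge p^{-Cp}e^{-v}$ whenever $\phi(y)\ge\eta$.

Since $|\phi|\le1$, the function $h-p^{-Cp}e^{-v}(\phi-\eta)$ is non-negative. Apply theorem 3 to it. By (4.4), the error is at most $e^{-cP}p^{(A+C)p}e^{-v}$. □

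## 5. The Reduction to Non-Centrality Matrices of Low Rank

The loss of a central state is finite but has no bound in terms of $p$. We shall halve it repeatedly, and we must prevent the number of columns of $M$ from growing with the number of these "levels".

Let $C_0$ be a large absolute constant and $\Lambda_*=C_0^2p\log p$. Let $\omega$ be a centred state with loss at most $\Lambda$, where $\Lambda\ge\Lambda_*$, and with $j\le\sqrt p/2$. Put $\tau=\Lambda/(C_0p)$ and $\sigma=\tau/p$. The level is called "high" if $\sigma\ge p^6$. It consists of four steps, in which all choices can be made measurably.

*Step 1.* Replace $\gamma$ by $\gamma+e^{-4\Lambda}Q$. By (4.4) this changes each $f(\omega;B)$ by at most $e^{-2\Lambda-v}$. The loss and $v$ increase by at most 1.

*Step 2.* With $q_S=Q_{S,0}$, let $S$ maximize $K\log\det S-\frac12\log\det q_S$ over $0<S\le\Sigma$. Choose the basis so that $S=I$ and

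$$\Sigma=I+E,\qquad E=\sum d_au_au_a^*,\qquad u_a\text{ orthonormal}.$$

Let $H=\sum A_i^2$ for a $q_I$-orthonormal basis $(A_i)$ of $L$. Then $\operatorname{tr}H\le p$, and the first-order conditions give $H\le KI$ and $HE=KE$. Together with the comparison of $S$ and $\Sigma$, this yields

$$H=KI\text{ on the range of }E,\qquad\operatorname{rank}E\le p/K,\qquad\log\det\Sigma\le p\Lambda.\tag{5.1}$$

For $S'\le I$ we have $\det q_I/\det q_{S'}\le(\det S')^{-2K}$. Adding a non-negative form to both forms only reduces this ratio. If $M'$ has $j'$ columns, then changing $|YM'|^2$ into $|S'^{1/2}YM'|^2$ costs at most a factor $(\det S')^{-2j'}$. With $S'=\min(I,4\Sigma')$ we get, for all $\Sigma'>0$ and $j'\le\sqrt p$,

$$v(\Sigma',M')\ge v(I,M')+2K\log\det\min(I,4\Sigma')-p\log4.\tag{5.2}$$

*Step 3.* For every shift, the state with covariance $\Sigma_0+duu^*$ and mean $M$ is the mixture of the states

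$$\big(\Sigma_0,\ (M+\sqrt d\,ug^*,\ \sqrt r\,u)\big),\qquad g\text{ standard in }\mathbb C^j,\quad r/d\text{ gamma of shape }\alpha-j,\tag{5.3}$$

where the new column receives the shift $B_0$. This is verified by Lt. At a level which is not high, we remove all the $d_a$ by (5.3).

At a high level we always treat the largest remaining $d=d_a$. Let $n(r)=1-\sum_{l=0}^{p^3}c_le^{-t_lr}$ be the distribution function of a sum of independent exponential variables with the rates $t_0=e^\sigma/d$ and $t_l=le^{2\sigma}/d$, $l\ge1$. Here $c_l=\prod_{i\ne l}t_i/(t_i-t_l)$, and

$$1\le c_0\le2,\qquad\sum_{l\ge1}|c_l|\le2^{p^3+1}e^{-\sigma},\qquad n(r)\le(re^{2\sigma}/d)^{p^3},\qquad n(d)\ge\tfrac12 .$$

Insert $1=n(r)+\sum c_le^{-t_lr}$ into (5.3), and put $d^{(l)}=d/(1+t_ld)$. There are three kinds of terms.

- The term $n(r)$ creates a new column.
- The term $l=0$ is $c_0(d^{(0)}/d)^{\alpha-j}$ times the mixture of the states $\big(\Sigma_0+d^{(0)}uu^*,\ M+(d-d^{(0)})^{1/2}ug^*\big)$. It creates no column.
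- A term $l\ge1$ equals the term $l=0$ with $B_0$ increased by $(\Sigma_0+d^{(l)}uu^*)^{-1}-(\Sigma_0+d^{(0)}uu^*)^{-1}$, multiplied by a factor of modulus at most $|c_l|$. The bound on the factor holds because $d/\det(\Sigma_0+duu^*)$ increases with $d$. We regard these terms as corrections.

Let $j_h$ be the number of columns created at this level by the time that all $d_a\le\exp(8^{-h}\tau)$. We stop at the first $h\ge1$ with $j_h\le p^\varepsilon j_{h-1}$. Thus $h\le2+1/\varepsilon$, and by (5.1) there are at most $p^4$ operations.

We have obtained a positive measure $\mu$ on states $\omega_1=(\Sigma_1,M_1,\gamma,x)$ with $I\le\Sigma_1\le2e^\tau I$. With the shifts extended as above,

$$\Big|f(\omega;B)-\int f(\omega_1;B)\,d\mu\Big|\le\eta\int N(\omega_1)\,d\mu,\tag{5.4}$$

where $\eta=e^{-\sigma/2}$ at a high level and $\eta=0$ otherwise.

*Step 4.* Discard $\omega_1$ if its value $J$ in (4.2) exceeds $10\Lambda$. At a high level, discard it also if $|g|^2>e^\sigma$ or $r<de^{-3\sigma}$ has occurred. Replace every retained $\omega_1$ by $e^{-J}$ times its centred version $\tilde\omega_1$, which has the value $\tilde v=v(\tilde\Sigma_1,\tilde M_1)$.

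**Lemma 9.** The retained $\tilde\omega_1$ have loss at most $\Lambda/2$, and

$$\int_{\text{discarded}}N(\omega_1)\,d\mu\le e^{-2\Lambda-v},\qquad p^{-Cp}e^{-v}\le\int_{\text{retained}}e^{-J-\tilde v}\,d\mu<\infty .$$

**Proof.** By (4.2) we have $\tilde\Sigma_1\le4e^\tau(1+J)I$ and $|\tilde M_1-M_1|^2\le2e^\tau J$. For $\Sigma'\le\tilde\Sigma_1$ we also have

$$-\log\det\min(I,4\Sigma')\le\log\det(\tilde\Sigma_1\Sigma'^{-1})+J/\alpha .$$

In general $Q_{\Sigma,M}\le2(1+|\Sigma^{-1/2}(M-M')|^2)Q_{\Sigma,M'}$. Thus (5.2) shows that both the loss of $\tilde\omega_1$ and $v(I,M_1)-\tilde v$ are at most $Cp(\tau+\log(2+J))+J/50$. This gives the first assertion. By (4.4) it also gives

$$N(\omega_1)+e^{-J-\tilde v}\le e^{-J/2}\big(e^\tau(2+J)\big)^{Cp}e^{-v(I,M_1)}.\tag{5.5}$$

*The discarded states.* To a state $(I+E,M)$ we assign a random matrix $M''$ by applying (5.3) to all the $2d_a$. The law $\mathcal W(E,M)$ of $M''M''^*$ is non-central Wishart with covariance $2E$.

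The pdf of $(g,r)$ is at most $2^\alpha e^{-|g|^2/2}$ times its version with doubled variances. Hence each operation increases the mixture of the laws $\mathcal W$ at most by the factor $3\cdot2^\alpha$, and

$$\int\mathcal W(\Sigma_1-I,M_1)\,d\mu\le e^{Cp\tau}\,\mathcal W(E,M).\tag{5.6}$$

If $\mu$ is restricted to the states discarded because of $g$ or $r$, then a further factor $e^{-9\Lambda}$ appears on the right.

Let $\Delta''$ be the norm of the linear form $x-\langle\,\cdot\,,\alpha I+M''M''^*\rangle$, dual to $Q_{I,M''}$. We claim that under $\mathcal W(E,M)$, for $t\ge1$,

$$\mathbb E\big[e^{-v(I,M'')};\ \Delta''\le t\big]\le(pt)^{Cp}e^{\Lambda-v}.\tag{5.7}$$

For this computation take the basis with $\Sigma=I$, and put $E'=2(I-S)$, $a=\alpha t^2$ and $A=aYSY+iY$. Majorize the integrand by a normal density with Fourier transform $\exp(-aQ_{S,M''})$. The left side of (5.7) is then at most

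$$(Ca)^{p/2}\int|\det(I+E'A)|^{-\alpha}\exp\big(-\xi-aq_S(Y)\big)\,dY,$$

$$\xi=a|S^{1/2}YW|^2+|E'^{1/2}AW|^2,\qquad W=(I+E'A)^{-1}M .$$

For $B=0$ we have $\zeta^2=\gamma(Y)+\min_Z(|Z-M|^2+|YZ|^2)$. The choice $Z=W-iaSYW$ has $YZ=-iAW$, and it gives $\zeta\le C\sqrt a\,(1+\xi+q_S(Y))$.

Furthermore, $\log|\det(I+E'A)|$ is at least $D(E'^{1/2}YS^{1/2})$, and also at least $\frac12D(E'^{1/2}YE'^{1/2})$. Splitting $Y$ into four blocks, we get $D(Y)\le16\log|\det(I+E'A)|+4q_S(Y)$. Now (5.7) follows from (4.3).

Given $\omega_1$, we have $|M''-(M_1,0)|\le e^{C\tau}$ with probability at least $1/2$. Then $v(I,M'')\le v(I,M_1)+Cp\tau$, and (4.1) gives $\Delta''\le e^{C\tau}(1+J)$. So (5.6) and (5.7) imply

$$\int_{J\le t}e^{-v(I,M_1)}\,d\mu\le(te^\tau)^{Cp}e^{\Lambda-v},$$

again with the further factor $e^{-9\Lambda}$ for the restricted measure. Summing (5.5) over unit intervals of $J$ gives the bound for the discarded states and the asserted finiteness.

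*The lower bound.* Consider only the branch in which every operation creates a column. Then $\Sigma=\Sigma_1+FF^*$ with a fixed $F$ of $d\le p/K$ columns, and

$$M_1M_1^*=(M+FG)(M+FG)^*+FWF^* .$$

Here $G$ is standard, and $W$ is an independent complex Wishart matrix with $\alpha-j$ degrees of freedom. Put $W'=W+GG^*-\alpha I$. The pair $(G,W')$ has real dimension at most $3p$, and its pdf is at least $p^{-Cp}$ on the ball of radius $1/2$.

On this ball all weights $n(r)$ are at least $1/2$, and no state is discarded because of $g$ or $r$. Moreover, $Q_{\Sigma_1,M_1}$ lies between $cQ_1$ and $C\alpha Q_1$, where $Q_1=Q_{\Sigma_1,(M,F)}\le Q$.

The form $y$ of $\omega_1$ is represented by $-(FGM^*+MG^*F^*+FW'F^*)$. This is linear in $(G,W')$, with Gram form at most $CQ$. Hence $y$ has $Q_1$-dual norm at most $1/p$ on a part of the ball of volume at least $p^{-Cp}(\det Q_1/\det Q)^{1/2}$. There (4.1) and convexity give $J\le1$, and so $e^{-\tilde v}\ge p^{-Cp}(\det Q_1)^{-1/2}$. □

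**Lemma 10.** Start with $j=0$ and apply the levels $\Lambda_i=2^{-i}\Lambda_0\ge\Lambda_*$ successively. Then $j\le\sqrt p/2$ on every retained branch.

**Proof.** We argue by induction on the level. After step 1 of level $i$, let $L_i\subset L$ be a subspace of maximal dimension on which $\operatorname{tr}(Y\Sigma Y\Sigma)\le e^{-\Lambda_i}\gamma(Y)$. A level enlarges $\Sigma$ at most by the factor $22\Lambda_i$, so $\dim L_i$ does not decrease.

Put $m=\lceil3\log p\rceil$. Suppose that the levels $i,\dots,i+m$ are high and that level $i$ stops at $h$ with $j'=j_{h-1}\ge1$. We claim

$$\dim L_{i+m}\ge\dim L_i+Kj'/2.\tag{5.8}$$

We use the notation and the basis of level $i$, and put $\theta=8^{-h}\tau$. Let $F_1$ consist of the first $j'$ new columns at the end of step 3. They lie in the range of $E$. Their components along the corresponding $u_a$ form a triangular matrix. Its diagonal entries are at least $e^{4\theta-2\sigma}$. Since the largest $d_a$ was always treated first, every other entry is at most $e^{3\sigma}$ times the diagonal entry of its column. As $\sigma\sqrt p=o(\theta)$, all singular values of $F_1$ exceed $e^{3.5\theta}$. So $F_1R_0=e^{3.5\theta}U$ with a contraction $R_0$ and an isometry $U$.

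Let $\Sigma',F',\gamma'$ be the covariance, these columns and the form after step 1 of level $i+m$. We had $I\le\Sigma_1\le2e^\theta I$. The conditions of step 4 and (4.2) imply

$$\Sigma'\le e^{1.1\theta}I,\qquad\|F'-F_1\|\le e^\theta .$$

Each step 3 changes the covariance by a matrix of rank at most $p/K$. By (4.2), each centring contracts at most $20\Lambda_im/(\alpha\theta)$ directions by more than the factor $e^{-\theta/m}$. Hence $\Sigma'\ge e^{-\theta}\Pi$ for a projection $\Pi$ of corank at most $K/10$. Since $\Lambda_{i+m}=o(\theta)$, we get, with $F=F'R_0$,

$$\gamma'(Y)\ge\gamma(Y)+e^{-2\theta}|\Pi YF|^2 .\tag{5.9}$$

By (5.1), the form $|YU|^2\le q_I(Y)$ has trace $Kj'$ relative to $q_I$. On $L_i$ we have $|Y|^2\le e^{-\Lambda_i}q_I(Y)$. So the $q_I$-orthogonal complement of $L_i$ contains a subspace of dimension at least $Kj'-2$ on which $|YU|^2\ge q_I(Y)/p$. The conditions $(I-\Pi)YF=0$ leave a subspace $L''$ of it with dimension at least $Kj'/2$.

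Let $Y=Y_0+Y''$ with $Y_0\in L_i$, $Y''\in L''$ and $q_I(Y'')=1$. If $q_I(Y_0)\le e^{4\theta}$, then the last term of (5.9) is at least $e^{4\theta}$. Otherwise $\gamma(Y)=q_I(Y)-|Y|^2\ge q_I(Y_0)/2$. In both cases

$$\gamma'(Y)\ge e^{4\theta}|Y|^2/8\ge e^{\Lambda_{i+m}}\operatorname{tr}(Y\Sigma'Y\Sigma').$$

This proves (5.8).

By summation, the levels covered by (5.8) create at most $2mp^{1+\varepsilon}/K$ columns. At any stage there are only $O(\log p)$ other levels, and each of them creates at most $p/K$ columns. The total is $O(p^{1/2-\varepsilon}\log p)$. □

**Proof of Theorem 1.** The inverse Lt of $\det(I+RT)^{-\alpha}$ is a continuous function supported by the positive orthant. Let all $x_a>0$. Then $e^{x(T)}\det(I+RT)^{-\alpha}$ attains its minimum on $\{R^{-1}+T>0\}$. So the value of the inverse Lt at $x$ is a positive multiple of $f(\omega_0)$, where $\omega_0$ is a centred state with $j=0$ and $\gamma=0$.

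Oppenheim's inequality for Hadamard products gives $v(\Sigma',0)\ge\log\det\Sigma'$. Hence $\omega_0$ has loss at most $\Lambda_0=2^n\Lambda_*$ for some $n$.

Apply $n$ levels, as permitted by lemmas 9 and 10. Let $F_i,N_i,S_i$ be the integrals of $f$, $N$ and $e^{-v}$ over the retained centred states after $i$ levels. Step 1, (5.4) and lemma 9 give $0<S_i<\infty$ and

$$F_i\ge F_{i+1}-\eta_iN_{i+1}-e^{-\Lambda_i}S_i,\qquad N_i\le(1+\eta_i)N_{i+1}+e^{-\Lambda_i}S_i,\qquad S_i\le p^{Cp}S_{i+1}.$$

Here $\sum\eta_i\le e^{-p^5}$ and $\sum_{i<n}e^{-\Lambda_i}S_i\le e^{-\Lambda_*}S_n$. Applying (4.4) at the last level, we obtain $N_i\le e^{2\Lambda_*}S_n$ for all $i$. Lemma 8 now yields

$$f(\omega_0)=F_0\ge\big(p^{-Cp}-2e^{-\Lambda_*}\big)S_n>0$$

if $C_0$ is large enough.

Thus the central distribution exists for $100K\le\alpha\le100K+1$. By convolution with the distributions of integer shape it exists for all $\alpha\ge100K$. If $\Delta$ has rank $r$, then (1.1) is the product of the Lt of the $\Gamma_p(r/2,R,\Delta)$-distribution and the central Lt with the parameter $\alpha-r/2$. Since $\varepsilon$ was arbitrarily small, the theorem follows. □

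## 6. The Lower Bounds

**Proof of Theorem 2.** By scaling and the continuity theorem, existence for all non-singular $R$ implies existence for singular covariance matrices as well.

(a) Take the covariance matrix $AA^T$, where the $(p\times m)$-matrix $A$ has rows $a_i$ such that the $a_i^Ta_i$ span the real symmetric $(m\times m)$-matrices. A linear image of the gamma vector would be a random symmetric matrix with the Lt $\det(I_m+T)^{-\alpha}$ near $T=0$. By Gindikin's theorem [6] this requires that $2\alpha$ is an integer or $2\alpha\ge m-1$.

(b) Let all entries of the covariance matrix be 1, and let $\Delta=diag(I_r,0)$. Put $Z_a=X_a-X_{r+1}-1$ for $a\le r$. From (1.1),

$$\mathbb E\exp\Big(-tX_{r+1}-\sum_as_aZ_a\Big)=(1+t)^{-\alpha}\exp\Big(\frac{|s|^2}{1+t}\Big).$$

Consequently $Z$ is normally distributed, and $\mathbb E(e^{-tX_{r+1}}\mid Z)=(1+t)^{r/2-\alpha}e^{-t|Z|^2/4}$. If $2\alpha<r$ and $t>0$, this exceeds 1 for small $|Z|$, which contradicts $X_{r+1}\ge0$. □

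## References

[1] Barvinok, A. I., Problems of distance geometry and convex properties of quadratic maps, *Discrete Comput. Geom.* **13** (1995), 189–202.

[2] Boas, R. P., *Entire Functions*, Academic Press (1954).

[3] Brändén, P., Solutions to two problems on permanents, *Linear Algebra Appl.* **436** (2012), 53–58.

[4] Crouzeix, M., Numerical range and functional calculus in Hilbert space, *J. Funct. Anal.* **244** (2007), 668–690.

[5] Eldan, R., Thin shell implies spectral gap up to polylog via a stochastic localization scheme, *Geom. Funct. Anal.* **23** (2013), 532–569.

[6] Gindikin, S. G., Invariant generalized functions in homogeneous domains, *Funct. Anal. Appl.* **9** (1975), 50–52.

[7] Graczyk, P., Małecki, J. and Mayerhofer, E., A characterization of Wishart processes and Wishart distributions, arXiv:1607.00206.

[8] Krishnamoorthy, A. S. and Parthasarathy, M., A multivariate gamma type distribution, *Ann. Math. Stat.* **22** (1951), 549–557.

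[9] Letac, G. and Massam, H., Existence and non-existence of the non-central Wishart distributions, arXiv:1108.2849.

[10] Macdonald, I. G., *Symmetric Functions and Hall Polynomials*, 2nd ed., Oxford University Press (1995).

[11] Okounkov, A. and Olshanski, G., Shifted Schur functions, arXiv:q-alg/9605042.

[12] Pataki, G., On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues, *Math. Oper. Res.* **23** (1998), 339–358.

[13] Royen, T., Non-central multivariate chi-square and gamma distributions, arXiv:1604.06906.

[14] Royen, T., A note on the existence of the multivariate gamma distribution, arXiv:1606.04747.

[15] Scott, A. D. and Sokal, A. D., Complete monotonicity for inverse powers of some combinatorially defined polynomials, *Acta Math.* **213** (2014), 323–392.

[16] Wei, D., Riesz kernels of hyperbolic polynomials: positivity, admissible exponents and Jordan rigidity, arXiv:2609.31592.

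[17] Yang, C. N., Concept of off-diagonal long-range order and the quantum phases of liquid He and of superconductors, *Rev. Mod. Phys.* **34** (1962), 694–704.
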